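# Exact Latin Square Extensions: Complexity as a Function of the Number of Filled Cells

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how hard it is to extend a partial latin square of order $n$ that has $m$ filled cells. Put $\varphi=\frac mn\sqrt{\max\{m-2n,0\}}$. We first show that the largest number of entries that can be added is computable exactly in time $2^{O(\varphi)}n^{O(1)}$. This is polynomial for up to $2n+O(\log^2 n)$ filled cells, about twice the range of the Evans conjecture. We then show that, for every fixed $\varepsilon>0$, deciding completability is **NP**-complete with $2n+n^\varepsilon$ filled cells. Under the Exponential Time Hypothesis, the exponent $\varphi$ is optimal up to a constant factor from the end of the polynomial range up to $m=n^{2-\varepsilon}$, for bounds $m(n)$ satisfying mild regularity conditions. The algorithms rest on a necessary and sufficient condition for completing large squares with a small constant fraction of their cells filled. The same analysis shows that an optimal extension leaves $O(m^{3/2}/n)$ cells empty, which is tight for $m\ge 2n$ and large $n$.

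## 1 Motivation

### 1.1 Lightly Loaded Routers

A *partial latin square* (PLS) of order $n$ is an $n\times n$ array in which some cells hold one of $n$ symbols, with no symbol repeated in a row or a column. The filled cells are its *entries*. A PLS with $n^2$ entries is a *latin square*.

A PLS describes the state of a wavelength router: rows are input ports, columns are output ports, and symbols are wavelengths. Kumar, Russell and Sundaram [19] asked how many connections can be added to such a router without disturbing those already made.

**Definition 1** *An* extension *of a PLS $L$ is a PLS of the same order that contains all entries of $L$. The* deficiency *$\operatorname{def}(L)$ is the least number of empty cells in an extension. $L$ is* completable *if $\operatorname{def}(L)=0$.*

$$
\begin{array}{|c|c|c|c|}\hline 1&2&3&\phantom{4}\\\hline &&&4\\\hline &&&\\\hline &&&\\\hline\end{array}
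\qquad\qquad
\begin{array}{|c|c|c|c|}\hline 1&2&3&\\\hline &3&2&4\\\hline 2&1&4&3\\\hline 3&4&1&2\\\hline\end{array}
$$

Figure 1: A PLS of deficiency 2 and an optimal extension

**Definition 2** Partial Latin Square Extension Problem (PLSE)*: given a PLS $L$ of order $n$ with $m$ entries, compute $n^2-m-\operatorname{def}(L)$, the largest number of entries that can be added.*

Every PLS with $m<n$ is completable [3, 22], while deciding completability in general is **NP**-complete [9]. Section 3.2 of [19] asks what can be recovered despite this hardness, and it studies the question through the number of entries. We determine how the complexity depends on that number. Let

$$\varphi(n,m)=\frac mn\sqrt{\max\{m-2n,0\}}.$$

- For all $n$ and $m$, PLSE can be solved deterministically in time $2^{O(\varphi)}n^{O(1)}$ (Theorem 9).
- For every fixed $\varepsilon>0$, completability is **NP**-complete for $m\le 2n+n^\varepsilon$ (Theorem 12).
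- Under the Exponential Time Hypothesis (ETH), time $2^{o(\varphi)}$ is impossible when $\varphi/\log n\to\infty$ and $m\le n^{2-\varepsilon}$. Here $m=m(n)$ must be efficiently computable, and $\varphi$ may grow by at most a constant factor from one $n$ to the next (Theorem 16).

Figure 2 lists some special cases. Our algorithms compute the optimum value, as Definition 2 requires. Their constants, including the degree of the polynomial, are very large.

| Bound on the number of entries | Optimal running time |
|---|---|
| $2n+O(\log^2n)$ | polynomial |
| $2n+n^a$, for fixed $0<a\le1$ | $2^{\Theta(n^{a/2})}$ |
| $n^a$, for fixed $1<a<2$ | $2^{\Theta(n^{3a/2-1})}$ |
| none | $2^{n^{2-o(1)}}$ |

Figure 2: The complexity of PLSE and of completability (lower bounds assume ETH)

### 1.2 Other Applications

Two consequences are purely combinatorial. A large PLS with $n\le m\le10^{-12}n^2$ is completable exactly when an explicit list of $O(m^{3/2}/n)$ of its requirements can be met simultaneously (Theorem 6). Also, for large $n$ and $2n\le m\le n^2$, the largest deficiency of a PLS with at most $m$ entries is $\Theta(m^{3/2}/n)$ (Theorem 17).

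## 2 Previous Work

Smetaniuk [22] and Andersen and Hilton [3] proved the Evans conjecture that $n-1$ entries can always be completed. The non-completable squares with $n$ entries are described in [3], and those with $n+1$ entries by Andersen [2]. The hardness proofs of Colbourn [9] and of Easton and Parker [13] use squares with $\Theta(n^2)$ entries. We know of no earlier work that locates the onset of hardness between these extremes.

Kumar, Russell and Sundaram [19] approximated PLSE within a factor of $1/2$. The factor was raised to $1-1/e$ in [15] and to $2/3-\varepsilon$ in [16], where the problem is also shown to be APX-hard. Cygan's algorithm for three-dimensional matching [11] gives $3/4-\varepsilon$.

A separate line of work bounds the number of entries in *each* row, column and symbol; see [1] for recent progress. We use a theorem of this kind, due to Barber, Kühn, Lo, Osthus and Taylor [5] together with Bowditch and Dukes [8]. The plan of treating a few overloaded vertices first and then applying such a theorem appears in the work of Nenadov, Sudakov and Wagner [20], who embed sparse partial designs in slightly larger ones, and of De Vas Gunasekara and Horsley [12]. Here the order cannot be enlarged and a completion need not exist, so we have to preserve the exact optimum. Our search procedure is the color coding of Alon, Yuster and Zwick [4].

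Hardness results for two disjoint matchings, close to the construction in Section 5.2, were proved by Frieze [14] and Puleo [21]. Kowalik and Socała [18] proved a tight ETH bound for list edge coloring. There each edge has an arbitrary list, a freedom that a PLS does not offer. We recover enough of it through strict convexity, in the spirit of Behrend [6] and of Coppersmith and Elkin [10], combined with classical permutation routing [7].

Section 3 reduces the problem to a small set of critical edges. Section 4 gives the algorithms and Section 5 the lower bounds. Section 6 bounds the deficiency, and Section 7 describes what remains open.

## 3 Preliminaries

### 3.1 Definitions and Notations

Rows, columns and symbols are the three *kinds* of *lines*. They form the parts of $K_{n,n,n}$, whose edges we direct from rows to columns, from columns to symbols, and from symbols to rows. An entry is a triangle, and a PLS is a set of edge-disjoint triangles.

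Fix a PLS $L$ with $m$ entries, and let $G$ be the graph of edges that lie in no entry. It is *balanced*: every vertex has equal in-degree and out-degree. We write $d(v)$ for the out-degree of $v$ in $G$, so $v$ lies on $n-d(v)$ entries.

The *link* of $v$ in a balanced graph is the bipartite graph of edges from the out-neighbors of $v$ to its in-neighbors. Matchings in the link correspond to sets of edge-disjoint triangles through $v$. By Hall's theorem, a bipartite graph with $a$ vertices on each side and minimum degree at least $a/2$ has a perfect matching.

A *circuit* is a closed directed walk with no repeated edge. Its length is a multiple of 3. A triangle has *cost* 0, a longer circuit has cost equal to its length, and the costs in a family add. Then

$$3\operatorname{def}(L)=\text{the least cost of a partition of the edges of $G$ into circuits.}\tag{1}$$

Indeed, an extension with $e$ empty cells leaves a balanced graph with $3e$ edges, which splits into circuits. Conversely, the triangles of a partition extend $L$, and the number of edges they leave is the cost of the partition.

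We use the following known result. It is [5, Corollary 1.6] combined with the bound $0.96$ of [8] on the fractional decomposition threshold.

**Theorem 1** *For sufficiently large $n$, every balanced spanning subgraph of $K_{n,n,n}$ with all out-degrees at least $0.97n$ is an edge-disjoint union of triangles.*

### 3.2 Critical Edges: Some Combinatorial Lemmas

Call $L$ *sparse* if $m\le10^{-12}n^2$ and $n\ge n_0$, where $n_0$ is a sufficiently large absolute constant. In this subsection $L$ is sparse.

Order all the lines by non-increasing number of entries, and put $h=\lfloor100m/n\rfloor+2$. The first $h$ lines of each kind are *heavy*, and the others are *light*. We have $h\le n/1000$, and a light line lies on at most $m/h\le n/100$ entries.

Let $m_0$ be the number of entries whose three lines are all light, and let $\ell(u)$ be the number of these on the line $u$. Two lines share at most one entry, so a light line $u$ lies on at most $\ell(u)+2h$ entries.

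**Definition 3** *A heavy line $v$ is* tight *if $d(v)^2\le400(h\,d(v)+m_0)$. An edge of $G$ between a heavy line $v$ and a line $u$ is* critical *if $v$ is tight, or $u$ is heavy, or $\ell(u)\ge d(v)/10$. A* cover *is a family of edge-disjoint circuits of $G$ containing every critical edge.*

Let $\kappa$ be the number of critical edges, and $\kappa(v)$ the number at $v$.

**Lemma 2** *Let $v$ be heavy, with $d=d(v)>0$. Then $\kappa(v)\le800(h+m_0/d)$. If $v$ is not tight, then $\kappa(v)\le d/20$ and $h\le d/400$. Moreover,*
$$\kappa\le2400\,h\,(h+\sqrt{m_0})\le hn/100.$$

**Proof:** If $v$ is tight, then $\kappa(v)=2d\le800(h+m_0/d)$.

Otherwise $h+m_0/d<d/400$. The values $\ell(u)$ sum to $m_0$ over the lines of each kind, so at most $10m_0/d$ lines of a kind have $\ell(u)\ge d/10$. Hence $\kappa(v)\le2h+20m_0/d\le d/20$.

In both cases $\kappa(v)\le2d$. Using this when $d\le\sqrt{m_0}$, and the first bound otherwise, gives $\kappa(v)\le800(h+\sqrt{m_0})$. Now sum over the $3h$ heavy lines. The last inequality follows from sparsity. $\square$

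**Lemma 3** *Forbid at most $n/10$ edges at each light line, and at most $n/10$ lines of each kind. For any distinct light lines $x,y$, there is a directed path in $G$ from $x$ to $y$, of length 2, 3 or 4, that uses no forbidden edge. Its inner vertices are light, not forbidden, and of different kinds.*

**Proof:** The kinds of $x$ and $y$ determine the length and the kinds of the inner vertices. Choose these vertices in order. Each must differ from $x$ and $y$ and be joined by permitted edges to at most two given light lines. At most $h+n/10+2+2(n/100+n/10)<n$ choices are excluded. $\square$

**Lemma 4** *Let $W$ be a balanced subgraph of $G$ containing all critical edges. Suppose its out-degree is at most $3h$ at every light line and at most $\kappa(v)$ at every heavy line $v$. Then $G-W$ is an edge-disjoint union of triangles.*

**Proof:** In $G-W$ the tight lines are isolated and no two heavy lines are adjacent. Let $v$ be heavy and not tight, and put $d=d(v)$. By Lemma 2, its link in $G-W$ has $a\ge19d/20$ vertices on each side. Every vertex $u$ of this link is light and has $\ell(u)<d/10$. It therefore has at most $\ell(u)+2h+3h\le d/10+5h$ non-neighbors on the other side. Since $h\le d/400$, the link has minimum degree at least $a/2+h$.

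Treat these heavy lines one at a time, each time removing the triangles given by a perfect matching of the link. An earlier line of the same kind as $v$ deletes at most a matching from the link of $v$. An earlier line of another kind does not affect that link. So the minimum degree stays at least $a/2$, and the required matching exists.

Each light line lies on at most $2h$ of the removed triangles. What remains is a balanced graph on $n-h$ lines of each kind, with out-degrees at least $n-n/100-5h\ge0.97n$. Theorem 1 finishes the proof. $\square$

An arbitrary cover may violate the degree bounds of Lemma 4. The next lemma reroutes it at no extra cost.

**Lemma 5** *For every cover there is a partition of $G$ into circuits, of no greater cost, such that:*

*(i) each circuit visits each heavy line at most once;*

*(ii) a circuit with $j\ge1$ critical edges has length at most $7j$;*

*(iii) a circuit with no critical edge is a triangle.*

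**Proof:** Split the circuits of the cover into simple cycles, and discard those with no critical edge. The cost does not increase. The triangles will be kept unchanged.

On each longer cycle, *mark* the critical edges. Also mark every edge of the cycle that meets a critical edge of that cycle at a heavy line. Every marked edge has a heavy end.

Consider a heavy line $v$ on such a cycle. If one of the two cycle edges at $v$ is critical, then both are marked. If neither is critical, then their other ends are light, and so neither is marked. It follows that every maximal unmarked path has two distinct light ends. A cycle with $j$ critical edges has at most $3j$ marked edges and at most $j$ maximal unmarked paths.

Delete all maximal unmarked paths of length at least 2. Replace them one at a time by paths from Lemma 3 with the same ends. At each step, forbid the edges currently in use and the lines that have already served $h$ times as inner vertices of new paths.

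We check that Lemma 3 applies. There are at most $\kappa$ new paths, so at most $\kappa/h\le n/100$ lines of each kind are forbidden. Now let $u$ be light. Every visit to $u$, other than as an inner vertex of a new path, uses an edge between $u$ and a heavy line. (This includes visits by the triangles, each of which contains a heavy line.) There are at most $2h$ such edges. So $u$ is visited at most $3h$ times in all, and at most $6h\le n/10$ edges at $u$ are ever in use.

Each new path has length 2, 3 or 4, congruent modulo 3 to the length of the path it replaces, so it is no longer than that path. We obtain a cover of no greater cost that satisfies (i) and (ii). Let $W$ be its union.

Every remaining visit to a heavy line $v$ uses a critical edge at $v$. For the rerouted cycles, this holds because all other visits were inside deleted paths. For a triangle, a critical edge opposite $v$ has a heavy end, and the edge from that end to $v$ is critical too.

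Thus $W$ satisfies the hypotheses of Lemma 4. Adding the triangles given by that lemma yields the partition. $\square$

Every partition of $G$ into circuits is a cover. Together with (1), Lemma 5 therefore gives the following theorem.

**Theorem 6** *If $L$ is sparse, then the least cost of a cover is $3\operatorname{def}(L)$, and it is attained by a cover with at most $7\kappa$ edges. In particular, $L$ is completable if and only if its critical edges can be covered by edge-disjoint triangles of $G$.*

## 4 Exact Algorithms

### 4.1 An Algorithm Based on Color Coding

If $L$ is not sparse, we declare every edge of $G$ critical. The conclusion of Theorem 6 then holds by (1).

Given a set of size $M$ and an integer $k$, one can list, deterministically and in time $2^{O(k)}M^{O(1)}$, a family of maps from the set to $\{1,\dots,k\}$ such that every subset of size at most $k$ is mapped injectively by some member [4]. Such a family is called *perfect*.

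TAGS:

1. If $\kappa=0$, return 0. Otherwise give each critical edge a tag of its own. List a perfect family of maps from the other edges of $G$ to $6\kappa$ further tags. Carry out steps 2 and 3 for each map.

2. Call a nonempty set $Y$ of tags *closed* if some closed directed walk uses each tag of $Y$ exactly once and no other tag. Find the closed sets by dynamic programming over triples (first vertex, last vertex, set of tags used).

3. Put $c(Y)=0$ if $|Y|=3$, and $c(Y)=|Y|$ otherwise. Put $f(\emptyset)=0$ and
$$f(Y)=\min\{f(Y\setminus Y')+c(Y') : Y'\subseteq Y\text{ closed}\},$$
where an empty minimum is $\infty$.

4. Return one third of the least value $f(Y)$ found for a set $Y$ containing the tags of all critical edges.

**Lemma 7** TAGS *computes $\operatorname{def}(L)$ in time $2^{O(\kappa)}n^{O(1)}$.*

**Proof:** Edges with different tags are different, so every finite value considered in step 4 is the cost of a cover. By Theorem 6, some optimal cover has at most $6\kappa$ non-critical edges. One of the maps gives these distinct tags, and for that map the optimum is found. There are $7\kappa$ tags, so each map takes time $3^{7\kappa}n^{O(1)}$. $\square$

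### 4.2 An Algorithm Using Matching

Even when $m\le2n$, a single line can carry about $\sqrt n$ critical edges. We handle such a line by a matching computation. Let $L$ be sparse, let $v$ be heavy, and let $E_0$ be the set of critical edges that have a heavy end other than $v$.

ONE-LINE:

1. List all families $\mathcal C$ of edge-disjoint circuits of $G$ that contain $E_0$ and have at most $21|E_0|$ edges.

2. For each $\mathcal C$, let $a$ be the out-degree of $v$ in $G-\mathcal C$, and let $\mu$ be the size of a maximum matching in its link in $G-\mathcal C$.

3. Return one third of the least value of $\operatorname{cost}(\mathcal C)+6(a-\mu)$.

**Lemma 8** *If $L$ is sparse and $|E_0|\le10^9$, then* ONE-LINE *computes $\operatorname{def}(L)$ in polynomial time.*

**Proof:** The families in step 1 have bounded size, so the running time is polynomial.

Fix a listed family $\mathcal C$. All neighbors of $v$ in $G-\mathcal C$ are light. Add to $\mathcal C$ the $\mu$ triangles of a maximum matching, and pair the unmatched out-neighbors of $v$ with the unmatched in-neighbors. Join each pair by a path from Lemma 3, which here has length 4. In doing so, forbid the edges in use and the lines that have served 100 times as inner vertices.

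There are at most $n$ paths, so at most $n/100$ lines of each kind are forbidden. Only a bounded number of edges at any light line are in use. Hence Lemma 3 applies. Each path closes through $v$ to a circuit of length 6. The result is a cover of cost $\operatorname{cost}(\mathcal C)+6(a-\mu)$, so this value is at least $3\operatorname{def}(L)$ by Theorem 6.

Conversely, take a partition of cost $3\operatorname{def}(L)$ as in Lemma 5, and let $\mathcal C$ consist of its circuits that meet $E_0$. By (i), each of them has at most two critical edges outside $E_0$. By (ii), $\mathcal C$ has at most $21|E_0|$ edges, so it is listed. Exactly $a$ other circuits pass through $v$. At most $\mu$ of them are triangles, and each of the rest costs at least 6. Hence $\operatorname{cost}(\mathcal C)+6(a-\mu)\le3\operatorname{def}(L)$. $\square$

**Theorem 9** *For every PLS $L$ of order $n$ with $m$ entries, $\operatorname{def}(L)$ can be computed deterministically in time $2^{O(\varphi(n,m))}n^{O(1)}$. In particular, PLSE is solvable in polynomial time for $m\le2n+O(\log^2n)$.*

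**Proof:** We may assume $n\ge n_0$. If $L$ is not sparse, then $\kappa\le3n^2=O(\varphi)$. If $L$ is sparse and $m\ge3n$, then Lemma 2 gives $\kappa=O(m^{3/2}/n)=O(\varphi)$. In both cases we use TAGS.

Now let $L$ be sparse with $m<3n$, so that $h\le301$. Put $k=\max\{m-2n,0\}$. Let $v_1,v_2$ be the first two lines in our order. Both are heavy, and they share at most one entry. Hence
$$m_0\le m-(n-d(v_1))-(n-d(v_2))+1\le k+2d(v_2)+1.$$

If $d(v_2)\le k$, then $m_0\le3k+1$. Lemma 2 gives $\kappa=O(1+\sqrt k)=O(1+\varphi)$, and we use TAGS.

If $d(v_2)>k$, then $m_0\le3d(v_2)$. Every heavy line $u\ne v_1$ has $d(u)\ge d(v_2)$, so $\kappa(u)\le800(h+3)$ by Lemma 2. Taking $v=v_1$ gives $|E_0|\le2400h(h+3)<10^9$, and we use ONE-LINE. $\square$

## 5 Lower Bounds Based on Matching

A *formula of size $N$* is a CNF formula with at most $N$ variables and at most $N$ clauses, in which each clause has one to three literals and each literal occurs at most twice.

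Satisfiability of such formulas is **NP**-complete. To see this, start from 3-SAT, give each occurrence of a variable its own copy, and join the copies by a cycle of implications. ETH asserts that 3-SAT with $N$ variables requires time $2^{\Omega(N)}$. By the sparsification lemma [17] and the same reduction, ETH rules out time $2^{o(N)}$ for formulas of size $N$.

### 5.1 From Matchings to PLSs

**Definition 4** *An $(r,t)$-system is a bipartite graph $\Gamma$ with at most $t$ vertices on each side, together with at most $r$ vertex sets $Z_\rho$, each meeting the two sides equally. It is* solvable *if the induced graphs $\Gamma[Z_\rho]$ have pairwise edge-disjoint perfect matchings.*

We call the vertices on the two sides columns and symbols.

**Lemma 10** *Let $n\ge n_0$ and $1\le r,t\le n/200$. From an $(r,t)$-system one can construct, in time $n^{O(1)}$, a PLS of order $n$ with at most $rn+t^2$ entries that is completable if and only if the system is solvable.*

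**Proof:** Add isolated vertices and empty sets, so that $\Gamma$ has sides $C_0,S_0$ of size exactly $t$ and there are exactly $r$ sets. Regard $C_0$ and $S_0$ as sets of columns and symbols of the square, each indexed by $\mathbb Z_t$.

Reserve $t$ rows, also indexed by $\mathbb Z_t$. For every non-edge $(c,s)$ of $\Gamma$, put symbol $s$ in column $c$ of the reserved row $c+s$.

Take $r$ further rows, one for each $Z_\rho$. Fill them in turn by matching the columns outside $Z_\rho$ to the symbols outside $Z_\rho$. In doing so, avoid $C_0\times S_0$ and the column–symbol pairs used in earlier rows. Each side has at least $n-t$ vertices, and each vertex has at most $t+r$ forbidden partners, so the matching exists. This defines the PLS.

The unused pairs in $C_0\times S_0$ are exactly the edges of $\Gamma$. The empty columns and missing symbols of row $\rho$ are exactly those in $Z_\rho$. So these $r$ rows can all be filled if and only if the system is solvable.

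Suppose they have been filled. Every other line now has at most $r+t$ entries. Fill $r$ columns and $r$ symbols completely, one line at a time. Each step adds at most one entry to any other line, so every line that is not full keeps at most $3r+t\le n/50$ entries. The link of the line being filled therefore has sides of size at least $49n/50$, and each of its vertices has at most $n/50$ non-neighbors on the other side. So each step is possible. Theorem 1, applied to the remaining $n-r$ lines of each kind, completes the square. $\square$

### 5.2 A Reduction Using Two Rows

We use two types of bipartite *gadgets*. Each has some disjoint distinguished edges, called *ports*. A vertex on no port is *private*.

- The *variable gadget* is a 12-cycle with edges $f_0,\dots,f_{11}$. The positive occurrences of the variable get distinct ports among $f_0,f_6$, and the negative occurrences among $f_3,f_9$. The perfect matching of odd edges means *true*, and that of even edges means *false*. So a port is left unused exactly when its literal is true.

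- The *choice gadget* with $j\le3$ ports $c_1s_1,\dots,c_js_j$ has $j-1$ private columns joined to all the $s_i$, and $j-1$ private symbols joined to all the $c_i$. Every perfect matching contains exactly one port, and any port can be that one.

Each gadget has equally many columns and symbols, at most six of each. Every edge that is not a port has a private end.

A *network* for a formula has a variable gadget for each variable and a choice gadget for each clause, with one port per literal. For each occurrence of a literal, its variable gadget is connected to its clause gadget by a chain of zero or more *relays*. A relay is a choice gadget with two ports. Consecutive gadgets in a chain are glued along a port, column to column and symbol to symbol.

**Lemma 11** *The gadgets of a network have pairwise edge-disjoint perfect matchings if and only if the formula is satisfiable.*

**Proof:** Given the matchings, read an assignment from the variable gadgets. Each clause uses some port. The relay sharing that port must use its other port, and so on along the chain. Hence the variable gadget leaves its port on this chain unused, and the literal is true.

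Conversely, take a satisfying assignment and match the variable gadgets accordingly. On the chain of a true literal, let each relay use the port nearer the variable. On the other chains, let it use the port nearer the clause. Each clause can then use the port of a true literal. $\square$

Let $\Gamma$ be the network without relays. Let $Z_1$ consist of the vertices of the variable gadgets, and $Z_2$ of the vertices of the clause gadgets. Every edge that is not a port has a private end, so $\Gamma[Z_1]$ and $\Gamma[Z_2]$ are just the disjoint unions of these gadgets. Thus a formula of size $N$ gives a $(2,12N)$-system that is solvable exactly when the formula is satisfiable.

Lemma 10 turns this system into a PLS with at most $2n+144N^2$ entries, for any $n\ge\max\{n_0,2400N\}$. Taking $n$ to be a suitable polynomial in $N$ gives the following theorem.

**Theorem 12** *For every fixed $\varepsilon>0$, it is **NP**-complete to decide whether a PLS of order $n$ with at most $2n+n^\varepsilon$ entries is completable.*

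### 5.3 A Reduction Using Many Rows

To match Theorem 9 for larger $m$, we must fit a formula of size about $rt$ into an $(r,t)$-system. Each vertex is then shared by about $r$ gadgets, so $\Gamma[Z_\rho]$ contains many edges meant for other rows. We shall place the gadgets so that none of these edges lies in a perfect matching of $\Gamma[Z_\rho]$. This placement allows only certain connections, and we first show that they suffice to route any formula.

Write $[q]=\{0,\dots,q-1\}$. For positive integers $D,q,w$, let
$$X=[q]^D\times[q]^D\times[q^2]\times[q]\times[4w].$$
An element $x=(\alpha,b,z,p,o)$ of $X$ is a *position*, and $(\alpha,b,z)$ is its *site*. A permutation of $X$ is *local* if it preserves the site of every position. An *exchange* is one of the following involutions of $X$:

1. swap $p$ with a coordinate $b_i$;
2. swap $p$ with one of the two base-$q$ digits of $z$;
3. swap $p$ with a coordinate $\alpha_i$, and at the same time replace $z$ by $z+2(p-\alpha_i)b_i \bmod q^2$.

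An exchange sends $x$ to a position whose site is
$$(\alpha+\tau,\;\; b+\beta,\;\; z+2\langle\tau,b\rangle+\zeta),\tag{2}$$
where $\tau,\beta\in\mathbb Z^D$ and $\zeta\in\mathbb Z$ depend on $x$ as follows. Here $e_i$ is the $i$th unit vector, and parameters not mentioned are zero.

- In case 1, $\beta=(p-b_i)e_i$.
- In case 2, $\zeta=(p-z_j)q^j$, where $z_j$ is the swapped digit.
- In case 3, $\tau=(p-\alpha_i)e_i$ and $\zeta\in\{0,\pm q^2,\pm2q^2\}$.

Put $\theta(x)=(\tau,\beta,\zeta,o)$. For a fixed exchange, $\theta$ takes at most $40qw$ values. Also, $x$ is determined by its site together with $\theta(x)$.

**Lemma 13** *Every permutation of $X$ can be written as $\sigma_J\lambda_J\sigma_{J-1}\cdots\sigma_1\lambda_1\sigma_0$, where the $\sigma_i$ are local, the $\lambda_i$ are exchanges, and $1\le J=O(D)$. The factors can be found in time polynomial in $D|X|$.*

**Proof:** We recall the routing argument of [7]. Given a permutation of a product $Y\times Y'$, form a bipartite multigraph on two copies of $Y'$, joining the second coordinate of each point to that of its image. This multigraph is $|Y|$-regular, so it has a proper edge coloring by $Y$. Change the first coordinate of each point to its color, then correct the second coordinate, and then correct the first. Each of the three steps is a permutation.

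By induction, a permutation of a product of $j$ sets is a product of $2j-1$ permutations that each alter a single coordinate. The order of these coordinates is fixed in advance.

Regard $z$ as two coordinates. It remains to express a permutation altering one coordinate of $X$ using $O(1)$ exchanges and local permutations. If the coordinate is $p$ or $o$, the permutation is local. If it is some $b_i$ or a digit of $z$, the permutation is a local one conjugated by an exchange of type 1 or 2.

By the routing argument, three such permutations give any permutation that alters only $z$. Composing one of those with an exchange of type 3 gives the plain swap of $p$ and $\alpha_i$. Conjugating by this swap handles the coordinate $\alpha_i$. Finally, we can ensure $J\ge1$ by applying one exchange twice. $\square$

**Lemma 14** *There is $K=2^{O(D)}$ such that every formula of size $N\le q^{2D+3}w$ can be converted, in time polynomial in $K|X|$, into a $(Kq^D,Kq^{D+3}w)$-system that is solvable if and only if the formula is satisfiable.*

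**Proof:** *The network.* Split $X$ into $q^{2D+3}w$ groups of four positions, each group within one site. Assign distinct groups to the variables, and distinct groups to the clauses. Give each occurrence its own starting position in the group of its variable, and its own final position in the group of its clause. Extend this assignment to a permutation of $X$, and factor it by Lemma 13.

Take the network with $J-1$ relays on each chain. Number the ports of a chain $1,\dots,J$, starting from the variable. The variable gadgets form *stage* 0, the $i$th relays form stage $i$, and the clause gadgets form stage $J$. Thus port $i$ is shared by stages $i-1$ and $i$.

Follow each occurrence through the factorization. A gadget of stage $i$ has the site at which its occurrences lie when $\sigma_i$ is applied. For a variable or a clause, this is the site of its group. Each stage has at most $4qw$ gadgets at any site. We call the first component $\alpha$ of a gadget's site its *direction*.

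*The placement.* We give each vertex of the network a name. The graph $\Gamma$ is obtained by identifying columns with equal names, and symbols with equal names.

- Suppose an occurrence is at $x=(\alpha,b,z,p,o)$ just before $\lambda_i$ is applied, and let $\theta=\theta(x)$ for this exchange. The column and symbol of its port $i$ are named
$$(\mathrm{port},i,\theta;\ b,\ z)\qquad\text{and}\qquad(\mathrm{port},i,\theta;\ b+\alpha,\ z+\|\alpha\|^2).$$

- For each stage $i$ and site $(\alpha,b,z)$, number the private columns of the gadgets there by distinct $j\in[24qw]$, and do the same for the private symbols. They are named, respectively,
$$(\mathrm{private},i,j;\ b,\ z)\qquad\text{and}\qquad(\mathrm{private},i,j;\ b+\alpha,\ z+\|\alpha\|^2).$$

Let $Z_{i,\alpha}$ be the set of vertices of $\Gamma$ used by the gadgets of stage $i$ and direction $\alpha$. There are $(J+1)q^D$ such sets. Each side of $\Gamma$ has at most $(J+1)\cdot64qw\cdot(2q)^D(D+1)q^2$ vertices. These bounds have the required form.

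*The labels.* Fix a stage $i$. Its vertices have names of the types $(\mathrm{port},i)$, $(\mathrm{private},i)$ and $(\mathrm{port},i+1)$. We give each of them a *label* in $\mathbb Z^D\times\mathbb Z$. For the last two types, the label is the part of the name after the semicolon. For the type $(\mathrm{port},i)$, with $\theta=(\tau,\beta,\zeta,o)$, we transform that part as follows:
$$\begin{aligned}\text{columns:}\quad&(b,z)\mapsto(b+\beta,\ z+2\langle\tau,b\rangle+\zeta),\\ \text{symbols:}\quad&(c,y)\mapsto(c+\beta+\tau,\ y+2\langle\tau,c\rangle+\|\tau\|^2+\zeta).\end{aligned}$$
With $i$ fixed, the label depends only on the vertex of $\Gamma$. By (2) and the expansion of $\|\alpha+\tau\|^2$, in a gadget of stage $i$ at the site $(\alpha,b,z)$,
$$\text{every column has label }(b,z),\text{ and every symbol has label }(b,z)+(\alpha,\|\alpha\|^2).\tag{3}$$

We now establish three facts.

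*(a) No two vertices in gadgets of the same stage $i$ and direction $\alpha$ are identified.* Two identified vertices have equal labels, so by (3) their gadgets have the same site. Distinct private vertices on the same side and at the same site have different numbers $j$. If both vertices lie on ports numbered $i+1$, then the site and $\theta$ determine the position before $\lambda_{i+1}$, and hence the occurrence. If both lie on ports numbered $i$, the same argument applies to the position before $\lambda_i$, because the map (2) is injective for fixed $\theta$.

In particular, $Z_{i,\alpha}$ meets the two sides equally.

*(b) A network edge whose ends both have names of the types used by stage $i$ belongs to a gadget of stage $i$. No two network edges are identified.* Such an edge is a port numbered $i$ or $i+1$, or else it has a private end in stage $i$. This proves the first statement. Consequently, two identified edges would belong to gadgets of a common stage. By (3) these gadgets would have the same direction, contrary to (a).

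*(c) Every perfect matching $M$ of $\Gamma[Z_{i,\alpha}]$ uses only edges of gadgets of stage $i$ and direction $\alpha$.* By (b), each $e\in M$ belongs to a gadget of stage $i$, say of direction $\alpha_e$. Consider the sum of the symbol labels in $Z_{i,\alpha}$ minus the sum of the column labels. Computing it by (3), once along $M$ and once gadget by gadget, gives
$$\sum_{e\in M}(\alpha_e,\|\alpha_e\|^2)=|M|\,(\alpha,\|\alpha\|^2).$$
Therefore
$$\sum_{e\in M}\|\alpha_e-\alpha\|^2=\sum_{e\in M}\|\alpha_e\|^2-2\Big\langle\alpha,\sum_{e\in M}\alpha_e\Big\rangle+|M|\,\|\alpha\|^2=0,$$
and every $\alpha_e$ equals $\alpha$.

By (a) and (c), a perfect matching of $\Gamma[Z_{i,\alpha}]$ is exactly a choice of one perfect matching in each of its gadgets. By (b), these matchings are edge-disjoint in $\Gamma$ exactly when they are edge-disjoint in the network. Lemma 11 completes the proof. $\square$

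**Lemma 15** *There is an absolute constant $B$ with the following property. Suppose $D\ge1$ is an integer, $n\ge n_0$, and*
$$2n\le m\le B^{-D}n^{2-6/D},\qquad 1\le N\le B^{-D}\varphi(n,m).$$
*Then a formula of size $N$ can be converted, in time $n^{O(1)}$, into a PLS of order $n$ with at most $m$ entries that is completable if and only if the formula is satisfiable.*

**Proof:** Take $K$ from Lemma 14. Choose $B$ so that $B^D\ge40000\cdot2^DK^2$ for all $D$. In particular, $\sqrt m\le n/200$.

If $m<2Kn$, then $\varphi\le2K\sqrt{m-2n}$, and so $12N\le\sqrt{m-2n}$. Apply Lemma 10 to the $(2,12N)$-system of Section 5.2.

Otherwise put
$$q=\left\lfloor\Big(\frac m{2Kn}\Big)^{1/D}\right\rfloor,\qquad w=\left\lfloor\frac{\sqrt{m/2}}{Kq^{D+3}}\right\rfloor.$$
Then $q\ge1$. The upper bound on $m$ gives $Kq^{D+3}\le K(m/n)n^{3/D}\le\sqrt{m/2}$, so $w\ge1$. Each rounding loses at most a factor of 2, and hence
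$$q^{2D+3}w\ \ge\ \frac{m}{2^{D+1}Kn}\cdot\frac{\sqrt{m/2}}{2K}\ \ge\ B^{-D}\varphi\ \ge\ N.$$
Lemma 14 gives an $(r,t)$-system with $r\le m/(2n)$ and $t\le\sqrt{m/2}$. Lemma 10 then gives a PLS with at most $rn+t^2\le m$ entries. The time is polynomial because $K|X|\le4rt\le n^2$. $\square$

**Theorem 16** *Assume ETH.*

*(a) Fix $\varepsilon>0$. Let $m(n)$ be an integer function, computable in time $n^{O(1)}$, with $2n\le m(n)\le n^{2-\varepsilon}$ for large $n$. Suppose that $\varphi_n=\varphi(n,m(n))$ satisfies $\varphi_n/\log n\to\infty$ and $\varphi_{n+1}=O(\varphi_n)$. Then completability of PLSs of order $n$ with at most $m(n)$ entries cannot be decided in time $2^{o(\varphi_n)}$.*

*(b) There is a constant $c$ such that completability of arbitrary PLSs of order $n$ cannot be decided in time $2^{o(\psi_n)}$, where $\psi_n=n^2\,2^{-c\sqrt{\log n}}$.*

**Proof:** (a) Fix an integer $D>6/\varepsilon$. Lemma 15 applies to $m(n)$ for all $n$ beyond some threshold. Given a formula of large size $N$, take the least $n$ beyond this threshold with $\varphi_n\ge B^DN$. Minimality gives $\varphi_n=O(N)$, and hence $\log n=o(N)$. The reduction, followed by the supposed algorithm, would decide satisfiability in time $2^{o(N)}$.

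(b) Take $D=\lceil\sqrt{\log n}\rceil$ and $m=\lfloor B^{-D}n^{2-6/D}\rfloor$. Then $m=n^22^{-O(\sqrt{\log n})}$, so $B^{-D}\varphi(n,m)\ge\psi_n$ for a suitable $c$ and all large $n$. Argue as in (a), using the least large $n$ with $\psi_n\ge N$. $\square$

## 6 The Number of Cells That Stay Empty

A PLS with fewer than $n$ entries has deficiency 0, whereas $\lceil n^2/2\rceil$ entries can prevent any extension at all [19]. The lemmas above determine the order of the worst deficiency for every $m\ge2n$.

**Theorem 17** *Every PLS of order $n$ with $m$ entries has deficiency $O(m^{3/2}/n)$. For $n\ge n_0$ and $2n\le m\le n^2$, some PLS of order $n$ with at most $m$ entries has deficiency $\Omega(m^{3/2}/n)$.*

**Proof:** For $m<n$ the deficiency is 0 by [3, 22]. Let $m\ge n$. If $L$ is not sparse, the trivial bound $n^2$ suffices. If $L$ is sparse, Theorem 6 and Lemma 2 give $\operatorname{def}(L)\le7\kappa/3=O(m^{3/2}/n)$.

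For the lower bound, put
$$r=\left\lfloor\min\{m/(2n),\,n/200\}\right\rfloor,\qquad t=\left\lfloor\min\{\sqrt{m/2},\,n/200\}\right\rfloor.$$
Apply the construction of Lemma 10 to the edgeless graph with $t$ vertices on each side, taking each of the $r$ sets to be the whole vertex set. The resulting PLS has at most $m$ entries. Each of these $r$ rows has $t$ empty cells that admit no symbol, so the deficiency is at least $rt=\Omega(m^{3/2}/n)$. $\square$

## 7 Further Work

Our algorithms can return an optimal cover along with its cost. Every later step in building an optimal extension is a greedy choice or a bipartite matching, except for the appeal to Theorem 1. A simple deterministic algorithm for that theorem, valid for moderate $n$, would therefore be useful.

The lower bound matches the exponent of the algorithm up to a constant factor only for $m\le n^{2-\varepsilon}$. For unrestricted PLSs, a factor of $2^{O(\sqrt{\log n})}$ separates the two exponents. We expect the algorithm to be essentially optimal there as well.

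**Conjecture 1** *Under ETH, completability of PLSs of order $n$ cannot be decided in time $2^{o(n^2/\log n)}$.*

## References

[1] J. Allsop, C. Bowtell, T. Lesgourgues, and K. Petrova. Improved bounds on completion of partial Latin squares. arXiv:2609.37877, 2026.

[2] L. D. Andersen. Completing partial Latin squares. *Mat.-Fys. Medd. Danske Vid. Selsk.*, 41:23–69, 1985.

[3] L. D. Andersen and A. J. W. Hilton. Thank Evans! *Proc. London Math. Soc.*, 47:507–522, 1983.

[4] N. Alon, R. Yuster, and U. Zwick. Color-coding. *Journal of the ACM*, 42:844–856, 1995.

[5] B. Barber, D. Kühn, A. Lo, D. Osthus, and A. Taylor. Clique decompositions of multipartite graphs and completion of Latin squares. *J. Combin. Theory Ser. A*, 151:146–201, 2017.

[6] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Nat. Acad. Sci. USA*, 32:331–332, 1946.

[7] V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic.* Academic Press, 1965.

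[8] F. C. Bowditch and P. J. Dukes. Fractional triangle decompositions of dense 3-partite graphs. *Journal of Combinatorics*, 10:255–282, 2019.

[9] C. J. Colbourn. The complexity of completing partial latin squares. *Discrete Applied Mathematics*, 8:25–30, 1984.

[10] D. Coppersmith and M. Elkin. Sparse sourcewise and pairwise distance preservers. *SIAM J. Discrete Math.*, 20:463–501, 2006.

[11] M. Cygan. Improved approximation for 3-dimensional matching via bounded pathwidth local search. In *Proceedings of FOCS*, 2013.

[12] A. De Vas Gunasekara and D. Horsley. An Evans-style result for block designs. arXiv:2006.00898, 2020.

[13] T. Easton and R. G. Parker. On completing latin squares. *Discrete Applied Mathematics*, 113:167–181, 2001.

[14] A. M. Frieze. Complexity of a 3-dimensional assignment problem. *European J. Oper. Res.*, 13:161–164, 1983.

[15] C. P. Gomes, R. G. Regis, and D. B. Shmoys. An improved approximation algorithm for the partial Latin square extension problem. In *Proceedings of SODA*, 2003.

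[16] I. Hajirasouliha, H. Jowhari, R. Kumar, and R. Sundaram. On completing Latin squares. In *Proceedings of STACS*, 2007.

[17] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.*, 63:512–530, 2001.

[18] Ł. Kowalik and A. Socała. Tight lower bounds for list edge coloring. In *Proceedings of SWAT*, 2018.

[19] S. R. Kumar, A. Russell, and R. Sundaram. Approximating Latin square extensions. Manuscript, December 1995; journal version in *Algorithmica*, 24:128–138, 1999.

[20] R. Nenadov, B. Sudakov, and A. Z. Wagner. Completion and deficiency problems. arXiv:1904.01394, 2019.

[21] G. J. Puleo. Complexity of a disjoint matching problem on bipartite graphs. *Information Processing Letters*, 116:649–652, 2016.

[22] B. Smetaniuk. A new construction of latin squares I. A proof of the Evans conjecture. *Ars Combinatoria*, 11:155–172, 1981.
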